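# On the Budgeted Priority $p$-Median Problem with Arbitrarily Many Levels: Tight Bounds on Budget Violation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the BUDGETED PRIORITY $p$-MEDIAN problem, every client must be connected to an open facility of at least its own level, each level has a budget on its open facilities, and the total connection cost is minimized. It has been asked whether the problem has a polynomial-time constant-factor approximation when the number of levels is unrestricted. We show that it has none unless P = NP, even on the real line and even if every budget may be exceeded by an arbitrary constant factor.

We also determine how far the budgets must be exceeded. For instances with $n$ points in any metric and fixed $\varepsilon>0$, we give a randomized polynomial-time $(3+\varepsilon)$-approximation that exceeds each budget by a factor of $O(\log\log\log n)$. Obtaining any constant ratio with a factor of $o(\log\log\log n)$ is NP-hard. When clients have weights encoded in binary, both bounds hold with $\log\log n$ in place of $\log\log\log n$.

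**Keywords** Approximation algorithms · Facility location · $p$-Median · Hardness of approximation

**Mathematics Subject Classification** 90C27 · 68W25 · 68Q17

## 1 Introduction

Facility location asks how to keep clients close to service when few facilities can be afforded. Its standard model is the $p$-MEDIAN problem, in which $p$ facilities are opened to minimize the total distance from the clients. A constant ratio has long been known [1], and a recent preprint gives the ratio $1+2/\mathrm{e}+\varepsilon$ [2]. Constant ratios remain possible when the facilities have types with separate budgets, provided that every type can serve every client [3, 4].

Many service systems are hierarchical, however. A hospital can treat the patients of a clinic, while the converse fails. Kumar and Sabharwal [5] modeled such systems as follows.

**Definition 1** (BUDGETED PRIORITY $p$-MEDIAN [5]) An instance consists of clients $\mathcal C$ and facilities $\mathcal F$ located in a metric space with distance $\delta$, a level $\ell(x)\in\{1,\dots,L\}$ for each $x\in\mathcal C\cup\mathcal F$, and positive integer budgets $p_1,\dots,p_L$. Let $\mathcal F_i$ and $\mathcal F_i^+$ be the sets of facilities of level exactly $i$ and at least $i$. The cost of $\mathcal D\subseteq\mathcal F$ is $\sum_{c\in\mathcal C}\delta(c,\mathcal D\cap\mathcal F^+_{\ell(c)})$. The goal is to minimize it subject to $|\mathcal D\cap\mathcal F_i|\le p_i$ for all $i$. In the *weighted* version, the term of client $c$ is multiplied by a positive integer $w(c)$ given in binary.

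Kumar and Sabharwal gave a constant-factor approximation for two levels and proved that the natural relaxation has an unbounded gap for four. With $p=\sum_i p_i$ as a parameter, Feng et al. [6] obtained a $(3+\varepsilon)$-approximation in FPT time, and Zhang et al. [7] obtained a $(1+\varepsilon)$-approximation in FPT time in Euclidean spaces. Zhang et al. point out that the existence of a polynomial-time $O(1)$-approximation for an unrestricted number of levels is open.

The usual response to difficult budgets is to relax them. For $p$-MEDIAN this goes back to Lin and Vitter [8]. The NON-UNIFORM $k$-CENTER problem, which also has a budget for each level, is inapproximable with exact budgets but has a constant ratio once they are multiplied by a constant [9, 10]. For the BUDGETED PRIORITY $p$-MEDIAN problem, filtering and independent rounding give a constant ratio with budgets multiplied by $O(\log n)$. We know of no better published bound.

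### 1.1 Our Results

Let $n=|\mathcal C|+|\mathcal F|$, and let $W$ be the total client weight, so that $W=|\mathcal C|$ for unweighted instances. Let opt be the optimal cost under the original budgets. A set $\mathcal D$ is a *$(\rho,\alpha)$-approximation* if it costs at most $\rho\cdot\mathrm{opt}$ and $|\mathcal D\cap\mathcal F_i|\le\alpha p_i$ for all $i$. We call $\alpha$ the *violation*.

**Theorem 1** *Fix $\varepsilon\in(0,1]$. Given a weighted instance in any metric and a rational $\rho\ge3+\varepsilon$, a randomized algorithm finds a $(\rho,O_\varepsilon(\log\log\lambda))$-approximation in expected polynomial time, where $\lambda=\max\{4,\min\{L,\log_\rho W\}\}$.*

**Theorem 2** *There are constants $c,\lambda_0>0$ for which the following tasks are NP-hard, even on the real line.*

1. *Finding a $(\rho,\,c\log\log\log_\rho n)$-approximation for unweighted instances. Here $\rho=\rho(n)\ge2$ is any integer-valued function, computable in $n^{O(1)}$ time, with $\log_\rho n\ge\lambda_0$ for all large $n$.*
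2. *Finding a $(2^n,\,c\log\log n)$-approximation for weighted instances.*

In particular, for every constant $\alpha\ge1$ there is a $\mu>0$ such that $(n^\mu,\alpha)$-approximation is NP-hard. The case $\alpha=1$ answers the question in [7] negatively.

The two theorems match. Assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the smallest violation achievable in randomized polynomial time is as follows, both in general metrics and on the line.

| Clients | Cost ratio | Violation |
|---|---|---|
| unweighted | any constant greater than 3 | $\Theta(\log\log\log n)$ |
| unweighted | $n^\mu$, for a small constant $\mu>0$ | $\Theta(\log\log(1/\mu))$ |
| weighted | any constant greater than 3 | $\Theta(\log\log n)$ |

### 1.2 Our Techniques

Both proofs pass through one covering problem. Points on a collection of *tracks* must be covered by intervals, and the budgets limit how many chosen intervals share a right endpoint.

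Our reduction to this problem starts from filtering [8] and a hierarchy of distance scales as in [9], with the scales divided into residue classes as in [10]. We cut the hierarchy into paths, which become the tracks. We then arrange the intervals of each track in chains in which every interval has a fixed position. A random selection covers most points, and a greedy sweep covers the rest. If the sweep fails with violation $O(k)$, then the random selection must have failed on $2^{k-1}$ different tracks. This is the source of the double logarithm. The argument is in the spirit of witness trees for balanced allocations [11], and similar doubly exponential tails occur in cup games [12]. Unweighted instances have only $O(\log n)$ relevant scales, which accounts for the third logarithm.

The lower bound starts from the halving adversary for online assignment [13]. An offline instance cannot react to a solution, so ours contains a tree of pairwise independent guesses about it. We embed a projection game in this tree using partitions indexed by labels, as in the reductions of Feige [14] and of Chuzhoy and Naor [15]. The latter proves $\Omega(\log\log n)$ hardness for machine minimization, a packing counterpart of our covering problem.

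### 1.3 Preliminaries

We write $[t]=\{1,\dots,t\}$ and $y(\mathcal X)=\sum_{f\in\mathcal X}y_f$, and logarithms have base 2. Distances are rational, several points may share a location, and $\delta(c,\emptyset)=\infty$. We assume that the instance is feasible. A level without facilities can be merged with the next one, so we may assume $L\le n$.

**Definition 2** A *track system* is a set of tracks. Each track has a set of *demands* $t\in[L]$ and a multiset of integer *intervals* $f=[b(f),\ell(f)]$. The *level* of $f$ is its right endpoint $\ell(f)$. An interval *covers* the demands of its own track that it contains. Demands on different tracks are regarded as different.

We use three known results.

**Lemma 1** ([16]) *Consider a set system in which each element lies in at most $\Delta$ sets, and a rational vector indexed by the elements. In polynomial time, each coordinate can be rounded up or down so that the sum over every set changes by at most $\Delta$.*

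**Lemma 2** ([17]) *Consider events determined by specified sets of independent variables. Suppose that each has probability at most $P$ and shares variables with at most $\Delta$ events, itself included, where $\Delta\ge2$ and $3P\Delta\le1$. Start from a random assignment, and repeatedly redraw the variables of any event that holds. The expected number of redraws is at most the number of events.*

A *projection game* consists of a bipartite multigraph $(U,V,E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge. A labeling $\psi$ satisfies $e=(u,v)$ if $\pi_e(\psi(u))=\psi(v)$.

**Lemma 3** ([18], see also [19]) *There is a constant $c_0$ with the following property. Given a 3-SAT formula of size $N$ and $\sigma\in[1/\log N,1/2]$, one can construct a projection game in time polynomial in $N$ and $2^{\sigma^{-c_0}}$. Its graph is biregular and has at most $N^{c_0}$ vertices. Its degrees and $\log|\Sigma|$ are at most $\sigma^{-c_0}$. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\sigma$ fraction of them.*

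## 2 Instance Reduction

This section reduces an instance to track systems with few demands on each track. The intermediate object is the following.

**Definition 3** A *nested system of depth $d$* is a laminar family of distinct nonempty *regions* $\mathcal R_v\subseteq\mathcal F$ with levels $\ell(v)\in[L]$. Each facility lies in at most $d$ regions, and $\mathcal R_u\subsetneq\mathcal R_v$ implies $\ell(u)<\ell(v)$. A *transversal* is a set of facilities that meets $\mathcal E_v=\mathcal R_v\cap\mathcal F^+_{\ell(v)}$ for every $v$.

**Lemma 4** *In the setting of Theorem 1, one can compute in polynomial time $O_\varepsilon(1)$ nested systems of depth $O_\varepsilon(\lambda)$ and a vector $y\in[0,1]^{\mathcal F}$ such that*

1. *$y(\mathcal E_v)\ge1$ for every $v$, and $y(\mathcal F_i)\le O_\varepsilon(p_i)$ for every $i$;*
2. *every common transversal of the systems costs at most $\rho\cdot\mathrm{opt}$.*

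**Proof** We may assume that $\varepsilon$ is rational. Let $(x,y^*)$ minimize $\sum_c w(c)\bar\delta_c$, where $\bar\delta_c=\sum_f\delta(c,f)x_{cf}$, subject to
$$\sum_{f\in\mathcal F^+_{\ell(c)}}x_{cf}=1,\qquad 0\le x_{cf}\le y^*_f\le1,\qquad y^*(\mathcal F_i)\le p_i .$$
Denote the minimum by $\mathrm{lp}\le\mathrm{opt}$. Set
$$\eta=\frac{\varepsilon}{30},\qquad \beta=\frac{\rho}{3(1+\eta)^3}\ge\max\{1+\eta,\rho/4\},\qquad r_j=\beta^j\,\frac{\eta\cdot\mathrm{lp}}{W}.$$
The *class* $j(c)$ of a client is the least $j\ge0$ with $r_j\ge(1+\eta)\bar\delta_c$. Since $\bar\delta_c\le\mathrm{lp}$, there are $O_\varepsilon(1+\log_\rho W)$ classes. Let $\mathcal B_c$ be the set of facilities within distance $r_{j(c)}$ of $c$. Markov's inequality gives
$$y^*(\mathcal B_c\cap\mathcal F^+_{\ell(c)})\ge\frac{\eta}{1+\eta}\ge\frac\eta2. \tag{1}$$

Scan each class $j$ in non-increasing order of level. Make a client a *representative* if it is farther than $2(1+\eta)r_j$ from all earlier representatives of its class. Every client $c$ of class $j$ then has a representative $v$ of that class with $\ell(v)\ge\ell(c)$ and $\delta(c,v)\le2(1+\eta)r_j$.

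We build one system for each residue of $j$ modulo $\lceil\log_{1+\eta}(4/\eta)\rceil$, treating its classes in increasing order. For a representative $v$ of class $j$, let $\mathcal R_v$ be the union of $\mathcal B_v$ and all regions of earlier classes of this system that meet $\mathcal B_v$.

By induction, $\mathcal R_v$ lies within distance $(1+\eta)r_j$ of $v$, because each earlier region has diameter at most $2(1+\eta)\eta r_j/4\le\eta r_j$. Hence the regions of one class are disjoint. Each maximal earlier region either meets $\mathcal B_v$ and lies in $\mathcal R_v$, or is disjoint from $\mathcal R_v$. The family is therefore laminar.

As long as there are $u\ne v$ with $\mathcal R_u\subseteq\mathcal R_v$ and $\ell(u)\ge\ell(v)$, delete $v$. This does not change the transversals, since $\mathcal E_u\subseteq\mathcal E_v$. What remains is a nested system whose depth is at most $L$ and at most the number of classes. By (1), the vector $y_f=\min\{1,2y_f^*/\eta\}$ satisfies the first claim.

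A common transversal has, for each client $c$, a facility of sufficient level within distance $3(1+\eta)r_{j(c)}$. Its cost is thus at most
$$3(1+\eta)\sum_c w(c)r_{j(c)}\le3(1+\eta)\big(\eta+\beta(1+\eta)\big)\mathrm{lp}\le3(1+\eta)^3\beta\cdot\mathrm{lp}=\rho\cdot\mathrm{lp},$$
where the first step uses $r_{j(c)}\le r_0+\beta(1+\eta)\bar\delta_c$ and the second uses $\beta\ge1$. ∎

Until the end of Sect. 3, fix one nested system of depth $d\ge4$. Fix also numbers $q_i\ge1$ and a vector $y\in[0,1]^{\mathcal F}$ with $y(\mathcal E_v)\ge1$ and $y(\mathcal F_i)\le q_i$ for all $v$ and $i$. Define
$$k=\max\{4,\lceil\log\log d\rceil\},\qquad m=2^k,\qquad h=6km. \tag{2}$$
Then $d\le2^m$ and $hm\le2^m$. We first replace $y$ by a small multiset.

**Lemma 5** *In expected polynomial time, one can find a multiset of facility copies with at least $8h$ copies in each $\mathcal E_v$ and at most $128hq_i$ copies in each $\mathcal F_i$.*

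**Proof** Let $K=16hd$. Apply Lemma 1 to $2Ky$ and the sets $\mathcal E_v$ and $\mathcal F_i$. Each facility lies in at most $d+1\le K$ of these sets. We obtain a multiset with at least $K$ copies in each $\mathcal E_v$ and at most $3Kq_i$ in each $\mathcal F_i$. Designate $K$ copies in each $\mathcal E_v$, and divide the copies of level $i$ into at most $4q_i$ groups of size at most $K$.

Keep each copy independently with probability $1/d$. The bad events are that a designated set keeps fewer than $8h$ copies, or that a group keeps more than $32h$. By the Chernoff bounds, each has probability at most $\exp(-2h)$. Each shares variables with at most $K^2$ events. Since $h\ge384$ and $h\ge24\log d$, we have $3K^2\exp(-2h)\le1$. Lemma 2 now gives an outcome with no bad event. ∎

The regions form a forest under inclusion. The next lemma cuts it into paths that use disjoint sets of copies.

**Lemma 6** *From the multiset of Lemma 5, one can construct in polynomial time a track system such that*

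1. *each track has at most $d$ demands, and each demand is covered by at least $4h$ intervals;*
2. *there are at most $128hq_i$ intervals of level $i$;*
3. *each interval corresponds to a facility of the same level, and any set of intervals covering all demands corresponds to a transversal.*

**Proof** Fix an order of the copies by non-increasing level. Let $\mathcal U_v$ consist of the first $8h$ copies in $\mathcal R_v$. These all lie in $\mathcal E_v$. Moreover,
$$\mathcal U_v\cap\mathcal R_u\subseteq\mathcal U_u\quad\text{whenever }\mathcal R_u\subseteq\mathcal R_v. \tag{3}$$
Call a child $u$ of $v$ *heavy* if $|\mathcal U_v\cap\mathcal R_u|>4h$. A node has at most one heavy child, so the edges to heavy children partition the nodes into paths of at most $d$ nodes.

Consider such a path $P$ with top node $u$. Let $u'$ be the parent of $u$, with $\mathcal U_{u'}=\emptyset$ if $u$ is a root. Assign to $P$ the copies in $\big(\bigcup_{v\in P}\mathcal U_v\big)\setminus\mathcal U_{u'}$. As $u$ is not heavy, at least $4h$ copies of $\mathcal U_v$ are assigned to $P$ for every $v\in P$.

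Suppose that a copy $f$ is assigned to two paths. Then $f\in\mathcal U_v\cap\mathcal U_{v'}$ for nodes $v,v'$ on these paths. Their regions intersect, so we may assume that $v\in P$ and that $v'\notin P$ is an ancestor of $v$. Then $v'$ is $u'$ or an ancestor of $u'$, and (3) gives $f\in\mathcal U_{u'}$, a contradiction.

Make each path $P$ a track with the demands $\ell(v)$ for $v\in P$. A copy $f$ assigned to $P$ becomes the interval $[b(f),\ell(f)]$, where $b(f)$ is the least level of a node of $P$ whose region contains $f$. Levels increase strictly toward the top of $P$, so this interval contains $\ell(v)$ exactly when $f\in\mathcal E_v$. The three claims follow. ∎

## 3 Our Algorithm

We now cover the track system of Lemma 6 using $O(kq_i)$ intervals of each level $i$.

### 3.1 The Partition Step

Sort the intervals covering a demand by level. The position of an interval in this list can change from one demand to the next. The following lemma makes the positions consistent, at the price of a factor of 4 in the length of the list.

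**Lemma 7** *In polynomial time, one can assign to each demand a* chain *of $h$ distinct intervals that cover it, listed in non-increasing order of level, with the following property. If an interval belongs to two chains, then it is preceded by the same sequence in both.*

**Proof** Consider one track and fix an order of its intervals by non-increasing level. A *prefix* is an initial segment of this order, possibly empty.

We visit the demands in increasing order. The intervals covering the current demand are partitioned into a *stack* $S$, a *discarded* set $X$, and a *fresh* set $Y$, all initially empty. We maintain the invariant
$$|X\cap P|\le|S\cap P|\quad\text{for every prefix }P. \tag{4}$$

On reaching demand $t$, remove the intervals of level less than $t$ from all three sets. This preserves (4), since the intervals of level at least $t$ form a prefix. Add to $Y$ the intervals that cover $t$ and have not been seen before. Choose a prefix $P^*$ minimizing $|Y\cap P|-2|S\cap P|$, and set
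$$S'=(S\cap P^*)\cup(Y\setminus P^*),\qquad X'=X\cup(S\setminus P^*),\qquad Y'=Y\cap P^*.$$

Prefixes contained in $P^*$ are unaffected. For a prefix $P\supseteq P^*$, let $Q=P\setminus P^*$. Then
$$|X'\cap P|=|X\cap P|+|S\cap Q|\le|S\cap P^*|+2|S\cap Q|\le|S\cap P^*|+|Y\cap Q|=|S'\cap P|,$$
where the second step uses (4) and the third uses the minimality of $P^*$. Thus (4) is preserved.

Comparing $P^*$ with the empty prefix gives $|Y'|\le2|S\cap P^*|\le2|S'|$. Hence
$$4h\le|S'|+|X'|+|Y'|\le4|S'|.$$
Let the chain of $t$ consist of the first $h$ members of $S'$.

The stack changes only by losing a final segment and by gaining intervals at its end, and no interval enters it twice. The predecessors of an interval therefore stay the same for as long as it is in the stack. ∎

Delete the intervals that belong to no chain. Each track now has at most $hd$ intervals. Every interval has a well-defined position in $[h]$, and we call its predecessors its *ancestors*.

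Let *layer* $0$ consist of the first $5km$ positions. Divide the remaining positions into consecutive layers $1,\dots,k$ of $m$ positions each. For every level and layer, partition the intervals of that level and layer, over all tracks, into *batches* of size $m/2$ and at most one smaller batch. By Lemma 6, the number of batches of level $i$ is at most
$$\frac{128hq_i}{m/2}+k+1=O(kq_i). \tag{5}$$
It suffices to cover all demands using at most one interval from each batch.

### 3.2 The Construction Step

Call two tracks *adjacent* if some batch has an interval on each. For a demand $t$, let $\mathcal V(t)$ be the set of layer-0 batches that have an interval on a track within distance $k-1$ of the track of $t$ in this graph.

**Algorithm 1** Construct a cover

**Require:** The track system with its chains, layers, and batches.
**Ensure:** A set $\mathcal S$ that covers all demands and has at most one interval from each batch.

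1. Independently pick a uniformly random member of each layer-0 batch.
2. Let $\mathcal S$ be the set of picked intervals.
3. Scan the demands of all tracks in non-decreasing order. For each demand $t$ not covered by $\mathcal S$:
   - Add to $\mathcal S$ the first interval in the chain of $t$ that lies in a positive layer and whose batch is disjoint from $\mathcal S$.
   - If there is no such interval, the scan *fails at $t$*. Redraw the picks of the batches in $\mathcal V(t)$ and return to step 2.
4. Return $\mathcal S$.

The output clearly has the stated properties. To bound the running time, we show that every failure has a large witness.

An interval in a positive layer is *exposed* if none of its layer-0 ancestors is picked. For a set $X$ of intervals in layer $j\ge2$, let $\Gamma(X)$ be the union of the batches that contain a layer-$(j-1)$ ancestor of a member of $X$. A *witness* for a demand $t$ is a sequence of sets $X_k,\dots,X_1$ such that

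- $X_k$ consists of the last interval in the chain of $t$;
- $X_{j-1}\subseteq\Gamma(X_j)$ and $|X_{j-1}|=2|X_j|$ for $2\le j\le k$;
- the members of $X_1$ lie on distinct tracks.

This definition does not involve the random picks. Let $\mathsf B_t$ be the event that, for some witness for $t$, all members of $X_1$ are exposed. It is determined by the picks in $\mathcal V(t)$.

**Lemma 8** *If the scan fails at $t$, then $\mathsf B_t$ holds.*

**Proof** Call an interval *live* if it was added during the current execution of step 3 and has level at least $t$. Live intervals have three properties.

First, they lie on distinct tracks. A live interval added for a demand $t'$ contains $[t',t]$, so nothing further is added on its track before the failure.

Second, they are exposed. The ancestors of a live interval cover the demand for which it was added, and that demand was uncovered at the time.

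Third, if $f$ is live and $f'$ is an ancestor of $f$ in a positive layer, then the batch of $f'$ contains a live interval. Indeed, $f'$ was passed over when $f$ was added, so its batch already had a member in $\mathcal S$. That member has level $\ell(f')\ge\ell(f)\ge t$. Since the scan fails at $t$, the same conclusion holds when $f$ is the last interval in the chain of $t$.

We build the witness downward from $X_k$. The members of $X_j$ lie on distinct tracks, so they have $m|X_j|$ distinct ancestors in layer $j-1$. These occupy at least $2|X_j|$ batches. By the third property, we can choose $2|X_j|$ live intervals from these batches as $X_{j-1}$. They lie on distinct tracks by the first property. The members of $X_1$ are exposed by the second. ∎

**Lemma 9** *Algorithm 1 runs in expected polynomial time.*

**Proof** We have $|\Gamma(X_j)|\le m^2|X_j|/2$. Given $X_j$, the number of choices for $X_{j-1}$ is therefore at most
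$$\binom{m^2|X_j|/2}{2|X_j|}\le(3m^2/4)^{2|X_j|}\le m^{2|X_{j-1}|}.$$
Since $\sum_{j<k}|X_j|<m$, a demand has at most $m^{2m}=2^{2km}$ witnesses.

Fix a witness. The $m/2$ members of $X_1$ have $5km^2/2$ distinct layer-0 ancestors. If a batch $G$ contains $n_G$ of them, the probability that none is picked is
$$\prod_G\Big(1-\frac{n_G}{|G|}\Big)\le\exp\Big(-\frac2m\sum_G n_G\Big)=\exp(-5km).$$
Thus $\Pr[\mathsf B_t]\le2^{2km}\exp(-5km)$.

A track has at most $hdm$ tracks within distance one. If $\mathcal V(t)$ and $\mathcal V(t')$ intersect, the tracks of $t$ and $t'$ are within distance $2k-1$. Each event therefore shares variables with at most
$$d\,(hdm)^{2k-1}\le(hdm)^{2k}\le2^{4km}$$
events, where the last step uses $d\le2^m$ and $hm\le2^m$.

Finally, $3\cdot2^{6km}\exp(-5km)\le1$. By Lemma 8, every redraw in Algorithm 1 is applied to an event that holds. By Lemma 2, the expected number of redraws is at most the number of demands. ∎

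**Proof of Theorem 1** Apply Lemmas 5–7 and Algorithm 1 to each system from Lemma 4, with $q_i=O_\varepsilon(p_i)$ and $d=O_\varepsilon(\lambda)$. By (2) and (5), each resulting transversal has $O_\varepsilon(p_i\log\log\lambda)$ facilities of level $i$. The union of these $O_\varepsilon(1)$ transversals costs at most $\rho\cdot\mathrm{opt}$ by Lemma 4. ∎

## 4 The Lower Bound

We construct a track system that is hard for violation $\alpha$ and has $2^{2^{O(\alpha)}}$ demands on each track. We then place it on the line.

### 4.1 The Encoding Step

Fix a 3-SAT formula of size $N$ and an integer $\alpha\ge1$ satisfying
$$Q:=2^{2^{c_1\alpha}}\le N, \tag{6}$$
where $c_1$ is a sufficiently large integer constant. Let $s$ be the power of two with $4\alpha\le s<8\alpha$, and set
$$H=s^22^{s+1},\qquad\sigma=(s^2H)^{-2}.$$
Take the projection game of Lemma 3, which applies and runs in polynomial time by (6). Its maximum degree $\Delta$ and the number $\kappa=\max\{1,\lceil\log|\Sigma|\rceil\}$ are both at most $2^{O(\alpha)}$. Let $q$ be the least power of two with $q\ge s\kappa2^{s+1}$, and let $Z=\mathbb F_q^3$ with a fixed order. Then $|Z|=2^{O(\alpha)}$.

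Each label $a\in\Sigma$ will define a map $\chi_a:Z\to[s]$. For $A\subseteq Z$ and $j\in[s]$, call $a$ *$(A,j)$-dense* if $|A\cap\chi_a^{-1}(j)|>2|A|/s$.

**Lemma 10** *There are efficiently computable maps $\chi_a$ such that at most $s2^{s+1}$ labels are $(A,j)$-dense whenever $|A|\ge2^{-s}|Z|$ and $j\in[s]$.*

**Proof** Associate with the labels distinct polynomials $P_a$ over $\mathbb F_q$ of degree less than $\kappa$. Take a map $\phi:\mathbb F_q\to[s]$ with fibers of equal size, and let
$$\chi_a(z_1,z_2,z_3)=\phi\big(z_2P_a(z_1)+z_3\big).$$
Choose $z\in Z$ uniformly. Given $z_1$, each $\chi_a(z)$ is uniform, and $\chi_a(z)$ and $\chi_{a'}(z)$ are independent unless $P_a(z_1)=P_{a'}(z_1)$. For $a\ne a'$, the indicators of $\chi_a(z)=j$ and $\chi_{a'}(z)=j$ thus have covariance at most $\kappa/(qs)$.

Suppose that $r$ labels are $(A,j)$-dense. Let $Y$ be the sum of $\mathbf 1[\chi_a(z)=j]-1/s$ over these labels. Then $\mathbb E[Y\mid z\in A]\ge r/s$, and
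$$2^{-s}\Big(\frac rs\Big)^2\le\mathbb E[Y^2]\le\frac rs+\frac{r^2\kappa}{qs}\le\frac rs+2^{-s-1}\Big(\frac rs\Big)^2,$$
where the first step uses Jensen's inequality on $A$ and the last uses the choice of $q$. Hence $r\le s2^{s+1}$. ∎

**The tree of guesses.** Let $K=2^{|Z|}$ and $M=8s^2(2K)^s$. Identify $[M]$ with $\mathbb F_M$. Compose each of the $M^2$ affine maps of $\mathbb F_M$ with a fixed map from $\mathbb F_M$ onto the $K$ subsets of $Z$ that has fibers of equal size. This gives an indexed family $\Omega$ of maps. For uniform $\omega\in\Omega$, the subsets $\omega(i)$, $i\in[M]$, are uniform and pairwise independent.

Let $T$ be the complete tree of depth $s$ in which each internal node $\tau$ has a child $\tau\omega$ for every $\omega\in\Omega$. For $i\in[M]$, define sets $A_i(\tau)\subseteq Z$ as follows. At the root, $A_i(\tau)=Z$. If $\omega(i)$ is a subset of $A_i(\tau)$ of exactly half its size, let $A_i(\tau\omega)=\omega(i)$. Otherwise, let $A_i(\tau\omega)$ be the first half of $A_i(\tau)$.

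For a leaf $\tau$, let $\tau_j$ be its ancestor at depth $j$. Let $\Lambda_i(\tau)$ be the set of labels that are $(A_i(\tau_{j-1}),j)$-dense for some $j\in[s]$. Lemma 10 gives $|\Lambda_i(\tau)|\le H$.

A *test* at a leaf $\tau$ consists of a vertex $v\in V$, edges $e_r=(u_r,v)$ for $0\le r\le\alpha$, and distinct indices $i_0,\dots,i_\alpha\in[M]$, such that the sets $\pi_{e_r}(\Lambda_{i_r}(\tau))$ are pairwise disjoint. The edges need not be distinct.

**The track system.** The tracks are the triples $(u,i,z)\in U\times[M]\times Z$. Each internal node $\tau$ owns one level $\langle\tau,u,i\rangle$ for every $(u,i)\in U\times[M]$. Each leaf owns one level for every test at it. Number the levels following a post-order traversal of $T$. The levels of a subtree are then consecutive, with those of its root last.

- The level $\langle\tau,u,i\rangle$ has budget $2|A_i(\tau)|/s$, a positive integer. For each $z\in A_i(\tau)$, the track $(u,i,z)$ receives an interval from the first level of the subtree of $\tau$ to $\langle\tau,u,i\rangle$. We say that this interval is *created at $\tau$*.
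- The level $t$ of a test at $\tau$ has budget 1. For $0\le r\le\alpha$, let $z^{(r)}$ be the first element of $A_{i_r}(\tau)$. The track $(u_r,i_r,z^{(r)})$ receives the demand $t$ and the interval $[t,t]$. These $\alpha+1$ tracks are distinct.

A demand of a test at $\tau$ is covered by its own one-point interval, by the intervals on its track created at $\tau_0,\dots,\tau_{s-1}$, and by no others.

Each leaf has at most $(\Delta M)^{\alpha+1}$ tests for each $v$. Set
$$B=s\,|T|\,|Z|\,(\Delta M)^{\alpha+2}=2^{2^{O(\alpha)}}. \tag{7}$$
Then each track has at most $B$ demands. In total there are at most $B|V|$ demands and at most $B(|U|+|V|)$ intervals.

**Lemma 11** *If the formula is satisfiable, all demands can be covered within the budgets.*

**Proof** Let $\psi$ satisfy all edges. Consider a level $\langle\tau,u,i\rangle$ with $\tau$ at depth $j-1$. If $\psi(u)$ is $(A_i(\tau),j)$-dense, choose no interval of this level. Otherwise, choose its intervals on the tracks $(u,i,z)$ with $\chi_{\psi(u)}(z)=j$. This respects the budget.

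Now consider a test at a leaf $\tau$. If $\psi(u_r)\notin\Lambda_{i_r}(\tau)$, let $j=\chi_{\psi(u_r)}(z^{(r)})$. The interval created at $\tau_{j-1}$ on the $r$th track of the test was chosen, and it covers the $r$th demand.

If $\psi(u_r)\in\Lambda_{i_r}(\tau)$, then $\psi(v)\in\pi_{e_r}(\Lambda_{i_r}(\tau))$. By disjointness, this happens for at most one $r$. We cover that demand with its one-point interval. ∎

**Lemma 12** *If the formula is unsatisfiable, every set $\mathcal S$ of intervals with violation at most $\alpha$ leaves at least $3|V|/4$ demands uncovered.*

**Proof** Call an index $i$ *good for $u$ at $\tau$* if no track $(u,i,z)$ with $z\in A_i(\tau)$ carries an interval of $\mathcal S$ created at a proper ancestor of $\tau$. At the root, all indices are good.

Suppose that $i$ is good for $u$ at an internal node $\tau$. The set $\mathcal S$ has at most $2\alpha|A_i(\tau)|/s\le|A_i(\tau)|/2$ intervals of level $\langle\tau,u,i\rangle$. Fix a half of $A_i(\tau)$ whose tracks carry none of them. If $\omega(i)$ equals this half, then $i$ is good for $u$ at $\tau\omega$. For uniform $\omega$, these events have probability $1/K$ and are pairwise independent over $i$.

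Walk from the root to a uniformly random leaf. Suppose that, at depth $j<s$, the vertex $u$ has $g\ge M/(2K)^j\ge16s^2K$ good indices. By Chebyshev's inequality, it has fewer than $g/(2K)$ at the next node with probability at most $4K/g\le1/(4s^2)$. With probability at least $1-1/(4s)$, it therefore has at least $8s^2\ge\alpha+1$ good indices at the leaf.

Consequently, there is a leaf $\tau$ at which all but a $1/(4s)$ fraction of $U$ have at least $\alpha+1$ good indices. Call these vertices *rich*. For each rich $u$, reserve $\alpha+1$ good indices, and let $\Lambda^u$ be the union of their sets $\Lambda_i(\tau)$. For the other vertices let $\Lambda^u=\emptyset$. In both cases $|\Lambda^u|\le sH$.

Choose $v$ uniformly, and choose independent uniform edges $e_r=(u_r,v)$ at $v$ for $0\le r\le\alpha$. By biregularity, each $e_r$ is uniform in $E$ and each $u_r$ is uniform in $U$. Since $\alpha+1\le s/2$, the probability that some $u_r$ is not rich is at most $1/8$.

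Let $\theta$ be the probability that $\pi_{e_0}(\Lambda^{u_0})$ and $\pi_{e_1}(\Lambda^{u_1})$ intersect. Label each $u$ by a random member of $\Lambda^u$. Independently label each $v$ by $\pi_{e'}(a')$, for a random edge $e'=(u',v)$ and a random $a'\in\Lambda^{u'}$. Use arbitrary labels where a set is empty. This labeling satisfies at least a $\theta/(sH)^2$ fraction of the edges in expectation, so
$$\theta\le\sigma(sH)^2=s^{-2}.$$
There are at most $s^2/8$ pairs among $e_0,\dots,e_\alpha$. Hence, with probability at least $3/4$, all $u_r$ are rich and the sets $\pi_{e_r}(\Lambda^{u_r})$ are pairwise disjoint.

Such edges therefore exist for at least $3|V|/4$ vertices $v$. For each of them, greedily choose distinct indices $i_r$, with $i_r$ reserved for $u_r$. This gives a test at $\tau$. As the indices are good, none of its $\alpha+1$ demands is covered by an interval of $\mathcal S$ created at an internal node. The set $\mathcal S$ contains at most $\alpha$ of its one-point intervals, so one demand is uncovered. Different vertices $v$ give different tests, and hence different demands. ∎

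### 4.2 The Embedding Step

It remains to express the left endpoints of the intervals through distances.

**Lemma 13** *Given a formula of size $N$, an integer $\alpha\ge1$ satisfying (6), and an integer $\rho\ge2$, one can construct a feasible weighted instance on the line and a number $\Phi$ in time polynomial in $N$ and $\log\rho$. The instance has at most $N^{c_1}$ points, and its weights are at most $\rho^Q$. If the formula is satisfiable, then $\mathrm{opt}\le\Phi$. Otherwise, every set of facilities with violation at most $\alpha$ costs more than $\rho\Phi$.*

**Proof** Keep the levels and budgets of the track system. Let $\gamma=2\rho B$ and $\Phi=B|V|\gamma^B$. Number the tracks, and give the $a$th track the origin $o_a=2a\gamma^{B+1}$. For this track, create the following points.

- For its $j$th smallest demand $t_j$, place a client of level $t_j$ and weight $\gamma^{B-j}$ at $o_a$.
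- For each of its intervals $f$, place a facility of level $\ell(f)$ at $o_a+\gamma^{j(f)}$. Here $j(f)-1$ is the number of demands of the track that are smaller than $b(f)$.

The instance is feasible, since one facility of the highest level can serve all clients.

We have $b(f)\le t_j$ exactly when $j(f)\le j$. Facilities of other tracks are at distance at least $\gamma^{B+1}$ from $o_a$. So a facility of level at least $t_j$ is within distance $\gamma^j$ of $o_a$ if its interval covers $t_j$, and at distance at least $\gamma^{j+1}$ otherwise. The client of a covered demand thus pays at most $\gamma^B$, and the client of an uncovered demand pays at least $\gamma^{B+1}$.

In the satisfiable case, Lemma 11 gives $\mathrm{opt}\le\Phi$. In the unsatisfiable case, Lemma 12 gives a cost of at least $\frac34|V|\gamma^{B+1}=\frac32\rho\Phi$.

By (6) and (7), for large $c_1$ there are at most $2B(|U|+|V|)\le N^{c_1}$ points, and the weights are at most $\gamma^B\le\rho^{B(2+\log B)}\le\rho^Q$. All coordinates have bit length polynomial in $N$ and $\log\rho$. ∎

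**Proof of Theorem 2** Let $c=1/(4c_1)$, and consider a formula of sufficiently large size $N$. For the first claim, set
$$n=N^{c_1+1},\qquad\rho=\rho(n),\qquad\alpha=\big\lfloor c_1^{-1}\log\log\log_\rho N\big\rfloor .$$
We have $\log_\rho N=(\log_\rho n)/(c_1+1)$. For a sufficiently large $\lambda_0$, it follows that $\alpha\ge\max\{1,c\log\log\log_\rho n\}$. Also $Q\le\log_\rho N\le N$, so Lemma 13 applies and gives weights of at most $N$.

Replace each weighted client by that many unweighted clients at the same location. Then duplicate a facility until there are exactly $n$ points. Neither change affects the conclusions of Lemma 13. A $(\rho,\alpha)$-approximation for this instance costs at most $\rho\Phi$ if and only if the formula is satisfiable.

For the second claim, set $n=N^{c_1}$, $\rho=2^n$, and $\alpha=\lfloor c_1^{-1}\log\log N\rfloor\ge c\log\log n$. Condition (6) holds. Apply Lemma 13, keep the weights, and pad the instance to $n$ points as before. ∎

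## 5 Conclusions

With an unrestricted number of levels, the BUDGETED PRIORITY $p$-MEDIAN problem has no polynomial-time approximation with constant ratio and constant violation unless P = NP. This holds already on the line, so the superpolynomial dependence on $p$ in [6, 7] cannot be removed by bounding the dimension or by multiplying the budgets by a constant. For every constant ratio above 3, and assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the optimal violation is $\Theta(\log\log\log n)$ without weights and $\Theta(\log\log n)$ with binary weights. Our hard instances use polynomially many levels, and our results do not determine the optimal violation for ratios of at most 3.
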